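\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\hF}{\widehat F}
\newcommand{\hM}{\widehat M}
\newcommand{\PX}{\mathbf{P}_X}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\easy}{\mathrm{PPAD}\subseteq\mathrm{FBPP}}

\title{How the Bregman distance determines the polynomial-time sample
complexity of affine stochastic variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

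\begin{abstract}
\noindent We ask how many samples are needed to make a Bregman natural residual
small, and how this number depends on the distance generating function. We answer
the question for affine stochastic variational inequalities on a box under the
Minty condition, up to factors polynomial in the dimension. For the power kernel
$t^p$, $1<p\le2$, we give a polynomial-time algorithm that reaches residual
$\varepsilon$ with $\mathcal O(\varepsilon^{-4/(3-p)})$ samples. We prove that
this exponent can be lowered in polynomial time if and only if all of PPAD can be
solved in randomized polynomial time. With unlimited computation the optimal
exponent is $2$ for every $p$, while extragradient analyses give $4$ for every $p$.
The same algorithm brings the (strong) gap function below $\varepsilon$ with
$\mathcal O(\varepsilon^{-2})$ samples, which is statistically optimal.
\end{abstract}

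\section{Introduction}

Let $X=[0,1]^n$, and let $f(x,\xi)=M(\xi)x+q(\xi)$ be a random affine map with mean
$F(x)=Mx+q$. Given independent samples of $(M(\xi),q(\xi))$, the affine stochastic
variational inequality (SVI) asks for $x^*\in X$ such that
\begin{equation}\label{eq:svi}
F(x^*)^T(x-x^*)\ge0,\quad\forall x\in X.
\end{equation}
Cournot games with linear demand and capacity limits have this form. The problem is
PPAD-hard even without noise. A standard hypothesis that makes it tractable is the
Minty condition: some $x^*\in X$ satisfies
\begin{equation}\label{eq:minty}
F(x)^T(x-x^*)\ge0,\quad\forall x\in X.
\end{equation}
Such a point also solves \eqref{eq:svi}. Under constraints, \eqref{eq:minty} is much
weaker than monotonicity. For example, it holds whenever $M$ and $q$ have
nonnegative entries.

Sample average approximation (SAA) reaches accuracy $\varepsilon$ with about
$\varepsilon^{-2}$ samples. But the averaged operator need not satisfy
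\eqref{eq:minty}, so the problem that SAA produces may be hard. Stochastic
approximation is computationally cheap, but its known guarantees need many more
samples. We study how far the two advantages can be combined.

\subsection{Sample bounds under the Minty condition}

Throughout, $\varepsilon$ bounds a residual and not its square. In this convention,
the variance-based extragradient methods of Iusem et al.\ \cite{I17,I19} use
$\varepsilon^{-4}$ samples, up to logarithms, for pseudomonotone operators. The same
exponent is known under Minty and weak Minty conditions \cite{DDJ,PFLPC,AK}. A bound
with exponent $10/3$ is stated in \cite{TN}; we discuss it in Remark~\ref{rem:TN}.
For monotone operators the exponent drops to $2$ \cite{CL,JLZ}. We know of no
improved bound for nonmonotone affine problems that is uniform over the class, that
is, free of instance-dependent error bound constants.

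In the deterministic case, Anagnostides et al.\ \cite{AFSZ} gave an algorithm under
\eqref{eq:minty} that is polynomial in $n$ and $\ln(1/\varepsilon)$. It encloses a
Minty point in an ellipsoid. At a center with gap $\varepsilon$, an extragradient
step yields a cut of depth about $\varepsilon^2$. Such a cut tolerates an operator
error of about $\varepsilon^2$, which again corresponds to $\varepsilon^{-4}$
samples.

\subsection{Bregman distances}

Dang and Lan \cite{DL} analyzed Bregman extragradient methods under a Minty
condition. Long, He and Huang \cite{LHH} proposed a variance-based stochastic version
with line search and applied it to an affine Cournot game on a box. They measure
accuracy by the gap function and by the natural residual of the Bregman prox-mapping.
Their stated bound for the residual has exponent $4$ for every distance generating
function. Their Table~1, however, reports very different residuals for three such
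functions. In particular, a power kernel $t^p$ with $p=1+1/\log n$ gives residuals
roughly $30$ to $500$ times smaller than the Euclidean kernel. They also state the
exponent $2$ for the gap function. That statement does not follow from their
Theorem~4.1, whose right-hand side contains terms that do not decrease with the number
of iterations. We use none of the estimates of \cite{LHH}.

Azizian et al.\ \cite{AIMM} showed that the boundary behavior of the kernel governs
the last-iterate rate of optimistic mirror descent. Chen, Li and So \cite{CLS} showed
that Bregman residuals can be small near boundary points that are not stationary.
Neither result identifies the best accuracy obtainable from a given sample.

This leads to our question. \emph{Does the distance generating function change the
number of samples needed to make its natural residual small, and if so, by exactly
how much?}

\subsection{Contributions}

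Let $R_p$ be the natural residual of the kernel $t^p$, and let $g$ be the gap function.
The table gives the optimal exponent $\kappa$ in a sample bound
$\mathrm{poly}(n)\,\varepsilon^{-\kappa}$.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $g$ & $R_p$, $1<p\le2$\\
\midrule
unlimited computation & $2$ & $2$\\
polynomial time, unless $\easy$ & $2$ & $4/(3-p)$\\
\bottomrule
\end{tabular}
\end{center}
Here FBPP is the class of search problems solvable in randomized polynomial time.
The first row is elementary. The second row consists of the following results.

\begin{itemize}
\item We find a cut whose depth is linear in the gap. It lowers the polynomial-time
exponent for $g$ from $4$ to $2$ (Theorem~\ref{thm:upper}).

\item We prove an interpolation inequality for quadratic polynomials that are
nonnegative on a box (Lemma~\ref{lem:interp}). With it, a short sequence of monotone
subproblems turns a small gap into a small residual. This gives the exponent
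$4/(3-p)$, which is below $4$ for every $p<2$.

\item We prove that $4/(3-p)$ can be lowered in polynomial time if and only if $\easy$
(Theorem~\ref{thm:lower}). Hardness holds even when $M$ is known, the noise is additive
and Gaussian, and the solution is unique. Thus the dependence on the Bregman distance
is entirely computational. The case $p=2$ shows that the Euclidean extragradient
exponent is optimal already for affine operators.
\end{itemize}

Gaps between statistical and polynomial-time sample complexity originate in learning
theory \cite{DGR}, and Blanc et al.\ \cite{BKST} derived such gaps from worst-case
hardness. We borrow from this literature the idea of hiding the solution of a hard
problem in the data distribution.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:alg} presents and analyzes
the algorithm. Section~\ref{sec:comp} proves the matching complexity bounds.
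Section~\ref{sec:game} applies them to Nash games, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, $e_i$ for the unit vectors, $\one$ for the all-ones vector, and
$t_-=\max\{-t,0\}$. We assume $n\ge2$, fix a rational $p\in(1,2]$, and put
\[
\theta:=2-p\in[0,1),\qquad d_i(x):=\min\{x_i,1-x_i\}.
\]
The distance generating function applies the power kernel to both slacks of each
coordinate:
\[
s(x):=\sum_{i=1}^n\phi(x_i),\qquad \phi(t):=\frac{t^p+(1-t)^p}{p(p-1)}.
\]
Its Bregman distance is $V(x,z):=s(z)-s(x)-\nabla s(x)^T(z-x)$, and its prox-mapping is
$\PX(x,b):=\arg\min_{z\in X}\{b^Tz+V(x,z)\}$. As in \cite{LHH}, the two merit functions
are
\[
R_p(x):=\|x-\PX(x,F(x))\|,\qquad g(x):=\max_{z\in X}F(x)^T(x-z).
\]
Each vanishes exactly at the solutions of \eqref{eq:svi}.

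\begin{assumption}\label{ass}
(i) $\|M\|\le1$, $\|q\|\le1$ and
$\mathbb E\big[\|M(\xi)-M\|_F^2+\|q(\xi)-q\|^2\big]\le1$.
(ii) There is a point $x^*\in X$ satisfying \eqref{eq:minty}.
\end{assumption}

\begin{definition}
A randomized algorithm has \emph{exponent} $\kappa$ for a merit function if there is a
constant $C$ with the following property. For all $n$, all $\varepsilon\in(0,1)$ and all
problems satisfying Assumption~\ref{ass}, it uses at most $n^C\varepsilon^{-\kappa}$
samples and returns, with probability at least $2/3$, a point where the merit function
is at most $\varepsilon$. It is \emph{efficient} if its running time, including the
digits of the samples that it reads, is polynomial in $n$ and $1/\varepsilon$.
\end{definition}

\begin{lemma}\label{lem:prox}
Let $x\in X$, $b\in\R^n$, $x^+=\PX(x,b)$ and $t_i=|x_i-x_i^+|$.
\begin{itemize}
\item[(i)] Let $t_i\le\varepsilon$. If $b_i>2\varepsilon^{p-1}/(p-1)$, then
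$x_i\le\varepsilon$. If $b_i<-2\varepsilon^{p-1}/(p-1)$, then $x_i\ge1-\varepsilon$.
\item[(ii)] If $\varepsilon>0$ and $t_i\le\varepsilon\le d_i(x)/2$, then
$|b_i|\le4\varepsilon\,d_i(x)^{-\theta}$.
\item[(iii)] If $(b+\pi)^T(z-x)\ge0$ for all $z\in X$, then
$t_i\le|\pi_i|\,(d_i(x)+t_i)^\theta$.
\item[(iv)] $\|\PX(x,b)-\PX(x,b')\|\le\|b-b'\|/2$ for all $b'\in\R^n$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\phi''(t)=t^{-\theta}+(1-t)^{-\theta}$. This is at least $2$, and it lies
between $\min\{t,1-t\}^{-\theta}$ and twice that number. Also
$|\phi'(t)-\phi'(t')|\le2|t-t'|^{p-1}/(p-1)$. The optimality condition is
\begin{equation}\label{eq:opt}
\big(b_i+\phi'(x_i^+)-\phi'(x_i)\big)(t-x_i^+)\ge0,\quad\forall t\in[0,1].
\end{equation}
If $x_i^+>0$, it gives $b_i\le\phi'(x_i)-\phi'(x_i^+)$. If $x_i^+<1$, it gives the
reverse inequality. This proves (i) and (ii). For (iii), add \eqref{eq:opt} at $t=x_i$
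to $(b_i+\pi_i)(x_i^+-x_i)\ge0$. We get $|\phi'(x_i^+)-\phi'(x_i)|\le|\pi_i|$, and
$\phi''\ge(d_i(x)+t_i)^{-\theta}$ between $x_i$ and $x_i^+$. Part (iv) follows from
\eqref{eq:opt} and $\phi''\ge2$.
\end{proof}

For an ellipsoid $\cE$ with center $c$, let $W_\cE(a):=\max_{x\in\cE}a^T(x-c)$. We use
the following known results.

\begin{lemma}\label{lem:known}
\leavevmode
\begin{itemize}
\item[(i)] \textup{\cite[Section 3.3]{GLS}} For $a\ne0$, one can compute an ellipsoid of
volume at most $e^{-1/(20n)}\operatorname{vol}\cE$ that contains
$\{x\in\cE:a^T(x-c)\le W_\cE(a)/(2n)\}$. Polynomially many such updates can be
performed in polynomial time with rounded rational arithmetic.
\item[(ii)] \textup{\cite{KMY}} A monotone affine variational inequality on $X$ with
rational data can be solved exactly in polynomial time.
\item[(iii)] \textup{\cite{EY}} Without monotonicity, the same problem is in
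$\mathrm{PPAD}$, being a piecewise linear Brouwer fixed point problem.
\item[(iv)] \textup{\cite{CDT}} Given a $k\times k$ bimatrix game with rational entries
in $[0,1]$, it is $\mathrm{PPAD}$-complete to find mixed strategies at which each
player's regret is at most $1/k$.
\end{itemize}
\end{lemma}

Let $\hF(x)=\hM x+\widehat q$ be the average of $N\ge9n^2/\delta^2$ samples. By Markov's
inequality, $\|\hM-M\|_F^2+\|\widehat q-q\|^2\le4/N$ with probability at least $3/4$.
On this event
\begin{equation}\label{eq:event}
\|\hM-M\|\le\delta,\qquad \|\hF(x)-F(x)\|\le\delta/\sqrt n,\quad\forall x\in X.
\end{equation}
Both bounds hold with room to spare, so we may round $\hF$ to rational data. Since $X$
has diameter $\sqrt n$, \eqref{eq:minty}, \eqref{eq:svi} and \eqref{eq:event} imply
\begin{equation}\label{eq:two}
\hF(x)^T(x-x^*)\ge-\delta,\qquad \hF(x^*)^T(x-x^*)\ge-\delta,\quad\forall x\in X.
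\end{equation}

\begin{proposition}\label{prop:stat}
SAA has exponent $2$ for $g$ and for $R_p$. No algorithm has a smaller exponent for
either.
\end{proposition}

\begin{proof}
Under \eqref{eq:event}, a solution of the variational inequality for $\hF$ has
$g\le\delta$, and $R_p\le\delta$ by Lemma~\ref{lem:prox}(iv). For the lower bound, take
$n=2$ and $F(x)=x-b$, with $b\in[0.4,0.6]^2$ observed in Gaussian noise. Then
$g(x)\ge0.4\|x-b\|$. For small $\varepsilon$, Lemma~\ref{lem:prox}(i),(ii) shows that
$R_p(x)\le\varepsilon$ also forces $\|x-b\|=\mathcal O(\varepsilon)$. Estimating a
Gaussian mean to this accuracy takes $\Omega(\varepsilon^{-2})$ samples.
\end{proof}

\section{Algorithm and convergence analysis}\label{sec:alg}

\subsection{Algorithm}

The algorithm draws one batch and is deterministic afterwards. The instruction
``cut with $a$'' means: update $\cE$ by Lemma~\ref{lem:known}(i) and return to Step~1.

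\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm 1 (Gap cuts with scaled proximal refinement)}

\smallskip
\textbf{Step 0:} Choose a rational $\delta\in(0,1/(5n)]$ and put $r^2:=5n\delta$. Form
$\hF$ from $\lceil9n^2/\delta^2\rceil$ samples. Let $\cE$ be the ball of radius $n$
about the origin.

\smallskip
\textbf{Step 1:} Let $c$ be the center of $\cE$. If $d_i(c)<W_\cE(e_i)/(2n)$ for some
$i$, cut with $-e_i$ when $c_i\le1/2$ and with $e_i$ otherwise.

\smallskip
\textbf{Step 2:} Let $z$ minimize $\hF(c)^Tz$ over $X$. If $\hF(c)^T(c-z)>r^2$, cut with
\[
(2n+1)\hF(c)+\hM^T(c-z).
\]
Otherwise set $y^1=\dots=y^n:=c$.

\smallskip
\textbf{Step 3:} Put $\bar y:=\frac1n\sum_iy^i$. If $W_\cE(\hF(\bar y))>r^2$, cut with
$\hF(\bar y)$.

\smallskip
\textbf{Step 4:} Put $m_i:=d_i(y^i)$. Let $D_i$ be the least integer power of $2$ that
is at least $40n^5(r/m_i)^{2\theta}$, and let $D:=\operatorname{diag}(D_i)$. Find
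$y\in X$ with
\begin{equation}\label{eq:sub}
\big(\hF(y)+2D(y-c)\big)^T(x-y)\ge0,\quad\forall x\in X.
\end{equation}
If $d_i(y)>2m_i$ for some $i$, set $y^i:=y$ for one such $i$ and go to Step~3.
Otherwise output $c$ and $y$.
}}
\end{center}

\begin{remark}
(i) Enclosing a Minty point while searching for a different approximate solution is the
strategy of \cite{AFSZ}. The vector in Step~2 is $2n\hF(c)$ plus a generalized gradient
of the empirical gap function. Descent on a gap function was used for bimatrix games in
\cite{TS}. Restoring monotonicity by a proximal term is also standard; see, e.g.,
\cite{LRLY}. The new points are the depth of the cut and the small size of the weights
$D_i$.

(ii) A small gap alone does not give the optimal residual. A coordinate with
$x_i=\delta^{1/p}$ and $F_i(x)=\delta^{1-1/p}$ contributes $\delta$ to $g$ and about
$\delta^{1/p}$ to $R_p$. For $1<p<2$ this is much larger than the value
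$\delta^{(3-p)/2}$ reached by Steps~3 and~4.
\end{remark}

\subsection{Convergence analysis}

In this subsection Assumption~\ref{ass} and \eqref{eq:event} hold. In particular,
$\|\hM\|\le2$ and $\|\hF\|\le\sqrt n+2$ on $X$. The first lemma applies the Minty
inequality at a point slightly beyond $c$, as seen from $x^*$. The algorithm does not
know this point, but the resulting inequality is linear in $x^*$.

\begin{lemma}\label{lem:cut}
Let $K>1$ and $c,z\in X$. If $c':=c+(c-x^*)/(K-1)$ belongs to $X$, then
\[
\big(K\hF(c)+\hM^T(c-z)\big)^T(c-x^*)\ge\hF(c)^T(c-z)-K\delta.
\]
\end{lemma}

\begin{proof}
Since $\hF$ is affine, $K\hF(c)=(K-1)\hF(c')+\hF(x^*)$ and
$\hM(c-x^*)=\hF(c)-\hF(x^*)$. Moreover, $c-x^*=\frac{K-1}{K}(c'-x^*)$. The left-hand
side therefore equals
\[
\frac{(K-1)^2}{K}\,\hF(c')^T(c'-x^*)+\hF(x^*)^T(z-x^*)+\hF(c)^T(c-z).
\]
Now apply \eqref{eq:two} to the first two terms.
\end{proof}

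The next lemma is immediate for $\theta=0$ and for $\theta=1$. The intermediate values
do not follow from these two cases, because $S$ is indefinite. We need the
nonnegativity of $h$ on more than a symmetric neighborhood of $x$.

\begin{lemma}\label{lem:interp}
Let $h$ be a quadratic polynomial with quadratic part $Q(v)=v^TSv$, where $S$ is
symmetric and $\|S\|\le1$. Suppose that $h\ge0$ on $X$, and that $h(x)\le r^2$ for some
$r>0$ and some interior point $x$. Then, for every $\theta\in[0,1]$,
\[
Q(v)\ge-20n^3\sum_{i=1}^n\Big(\frac{r}{d_i(x)}\Big)^{2\theta}v_i^2,
\quad\forall v\in\R^n.
\]
\end{lemma}

\begin{proof}
Reflecting coordinates, we may assume $d_i(x)=x_i\le1/2$. By homogeneity it suffices to
prove $Q(v)\ge-20n^3r^2$ when $|v_i|\le r^{1-\theta}x_i^\theta$ for all $i$.

If $|w_j|\le x_j$ for all $j$, then $x\pm w\in X$. Hence
\begin{equation}\label{eq:sym}
0\le h(x\pm w)\le h(x+w)+h(x-w)=2h(x)+2Q(w).
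\end{equation}
It follows that the quadratic form $[w]^2:=Q(w)+r^2\sum_jw_j^2/x_j^2$ is positive
semidefinite. Thus $[\,\cdot\,]$ is a seminorm.

Let $I=\{i:x_i<r\}$, and obtain $u$ from $v$ by setting the coordinates in $I$ to zero.
Then $|u_j|\le x_j$ for all $j$, and $|v_i|\le r$ for $i\in I$. Therefore
\begin{equation}\label{eq:diag}
Q(u)\ge[u]^2-nr^2,\qquad Q(v-u)\ge-nr^2.
\end{equation}

To bound the cross term, fix $i\in I$ and put $a=x_i/r<1$. Write $u=u'+u''$, where $u'$
keeps the coordinates with $x_j\le r/a$ and $u''$ keeps the others. Then
\begin{equation}\label{eq:near}
\|u'\|\le\sqrt n\,ra^{-\theta},\qquad[u']\le\sqrt2\,\|u'\|.
\end{equation}
The vector $w:=a^{\theta-1}u''$ satisfies $|w_j|\le x_j$ and $w_i=0$. Put
$\Omega=r+[w]$, so that $h(x\pm w)\le2\Omega^2$ by \eqref{eq:sym}. From
$h(x-x_ie_i)\ge0$ we get $\partial_ih(x)\le(r^2+x_i^2)/x_i\le2r/a$. Hence, for
$0\le t\le1/2$,
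\[
0\le\min_\pm h(x\pm w+te_i)\le2\Omega^2+2t\big(r/a-|(Sw)_i|\big)+t^2.
\]
If $\Omega\le1/2$, the choice $t=\Omega$ gives $|(Sw)_i|\le r/a+\frac32\Omega$. If
$\Omega>1/2$, then $|(Sw)_i|\le\|w\|\le\sqrt n\,\Omega$. In both cases, multiplying by
$a^{1-\theta}\le1$ yields
\[
|(Su'')_i|\le ra^{-\theta}+2\sqrt n\,\big(r+[u'']\big).
\]
Using $[u'']\le[u]+[u']$, $|(Su')_i|\le\|u'\|$ and \eqref{eq:near}, we obtain
$|(Su)_i|\le7nra^{-\theta}+2\sqrt n\,[u]$. Since $|v_i|\le ra^\theta$,
\[
|v_i(Su)_i|\le7nr^2+2\sqrt n\,r[u].
\]
Summing over $i\in I$ and using \eqref{eq:diag} gives
\[
Q(v)\ge[u]^2-4n^{3/2}r[u]-(2n+14n^2)r^2\ge-(4n^3+14n^2+2n)r^2\ge-20n^3r^2.\qedhere
\]
\end{proof}

We next show that the algorithm is well defined. Put $\varrho=\delta/(3n)$ and
$\mathcal B=\{x\in X:\|x-x^*\|\le\varrho\}$.

\begin{lemma}\label{lem:inv}
Throughout Algorithm~1:
\begin{itemize}
\item[(i)] $\mathcal B\subseteq\cE$;
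\item[(ii)] on entering Step~3, $\hF(\bar y)^T(\bar y-c)\le0$;
\item[(iii)] in Step~4, $m_i\ge d_i(c)\ge r^2/(60n^3)$, and $v^T(\hM+D)v\ge0$ for all
$v$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (i) holds initially. Suppose that it holds for the current ellipsoid. We prove
(ii) and (iii) up to the next cut, and then show that this cut preserves (i).

The set $\mathcal B$ contains a segment of length $\varrho$ parallel to $e_i$, so
$W_\cE(e_i)\ge\varrho/2$. Once Step~1 is passed, $d_i(c)\ge\varrho/(4n)=r^2/(60n^3)$.
Until the next cut, the numbers $m_i$ do not decrease and the weights $D_i$ do not
increase.

We use induction on the visits to Step~3. At the first visit $\bar y=c$, so (ii) holds.
Suppose that (ii) holds and Step~3 makes no cut. Then
\[
\hF(\bar y)^T(\bar y-x^*)\le\hF(\bar y)^T(c-x^*)\le r^2.
\]
The polynomial $h(x)=\frac12\big(\hF(x)^T(x-x^*)+\delta\big)$ is nonnegative on $X$ by
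\eqref{eq:two}, and $h(\bar y)\le r^2$. By concavity, $d_i(\bar y)\ge m_i/n$.
Lemma~\ref{lem:interp} now gives (iii). Consequently
\[
\varphi_D(x):=\hF(x)^T(x-c)+(x-c)^TD(x-c)
\]
is convex. Taking $x=c$ in \eqref{eq:sub} shows $\varphi_D(y)\le0$. Each stored point
$y^i$ is either $c$ or a solution of \eqref{eq:sub} for earlier, and hence no smaller,
weights. So $\varphi_D(y^i)\le0$ as well. By convexity $\varphi_D\le0$ at the next
average $\bar y$, which gives (ii) at the next visit.

It remains to check that each cut satisfies $a^T(x-c)\le W_\cE(a)/(2n)$ on $\mathcal B$.
In Step~1 this holds on all of $X$.

In Step~2 we have $|c_i-x_i^*|\le W_\cE(e_i)\le2n\,d_i(c)$, so Lemma~\ref{lem:cut}
applies with $K=2n+1$. Since $r^2\ge2K\delta$, it gives $a^T(x^*-c)<-K\delta$. In
particular $a\ne0$. Also $\|a\|\le K(\sqrt n+2)+2\sqrt n\le3nK$. Hence $a^T(x-c)<0$ on
$\mathcal B$.

In Step~3, (ii) and \eqref{eq:two} give $a^T(x^*-c)\le\delta$. Hence
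$a^T(x-c)\le2\delta\le r^2/(2n)<W_\cE(a)/(2n)$ on $\mathcal B$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{ass} and \eqref{eq:event} hold. Algorithm~1 stops after
$\mathcal O(n^2\ln(n/\delta))$ cuts. For each ellipsoid it solves
$\mathcal O(n\ln(n/\delta))$ subproblems \eqref{eq:sub}, all strongly monotone. Its
outputs satisfy
\[
g(c)\le6n\delta,\qquad R_p(y)\le n^{C_p}\,\delta^{(3-p)/2},
\]
where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
The set $\mathcal B$ contains a cube of side $\varrho/\sqrt n$. So
Lemmas~\ref{lem:known}(i) and~\ref{lem:inv}(i) bound the number of cuts. Each return
from Step~4 to Step~3 at least doubles some $m_i\in[r^2/(60n^3),1/2]$, which bounds the
number of subproblems. They are strongly monotone by Lemma~\ref{lem:inv}(iii). The
output $c$ has passed Step~2, so $g(c)\le r^2+\delta\le6n\delta$.

Let $v=y-c$ and $\pi=2Dv$. By \eqref{eq:sub}, Step~2 and Lemma~\ref{lem:inv}(iii),
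\[
0\ge\hF(c)^Tv+v^T\hM v+2v^TDv\ge-r^2+v^TDv.
\]
Thus $|v_i|\le r/\sqrt{D_i}$. Since $D_i\le80n^5(r/m_i)^{2\theta}$,
\begin{equation}\label{eq:pi1}
|\pi_i|\le18n^{5/2}r^{1+\theta}m_i^{-\theta}.
\end{equation}

We need a second estimate when $m_i$ is very small. As $r\le1$, we have
$|v_i|\le r^{1-\theta}m_i^\theta/\sqrt{40}\le1/6$. If $m_i<1/6$, then
$d_i(c)+d_i(y)\le3m_i<1/2$, so $c_i$ and $y_i$ are nearest to the same endpoint. Hence
$|v_i|\le2m_i$ in all cases. Together with $r^2/m_i\le60n^3$, this gives
\begin{equation}\label{eq:pi2}
|\pi_i|\le320n^5(r^2/m_i)^\theta m_i^{1-\theta}\le19200\,n^8m_i^{1-\theta}.
\end{equation}

Let $t_i=|y_i-\PX(y,\hF(y))_i|$ and $\omega_i=2+t_i/m_i$. Lemma~\ref{lem:prox}(iii) and
the stopping rule give $t_i\le|\pi_i|(\omega_im_i)^\theta$. By \eqref{eq:pi2},
$\omega_i\le2+19200n^8\omega_i^\theta$, so $\omega_i\le(20000n^8)^{1/(p-1)}$. Then
\eqref{eq:pi1} gives
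\[
t_i\le18n^{5/2}\omega_i^\theta\,r^{1+\theta},\qquad r^{1+\theta}=(5n\delta)^{(3-p)/2}.
\]
By Lemma~\ref{lem:prox}(iv), replacing $\hF$ by $F$ adds at most
$\delta\le\delta^{(3-p)/2}$ to the residual.
\end{proof}

\section{Sample complexity and its optimality}\label{sec:comp}

\begin{theorem}\label{thm:upper}
Algorithm~1 is efficient. It has exponent $2$ for $g$, using
$\mathcal O(n^4/\varepsilon^2)$ samples, and exponent $4/(3-p)$ for $R_p$.
\end{theorem}

\begin{proof}
For $g$, take $\delta$ between $\varepsilon/(12n)$ and $\varepsilon/(6n)$. For $R_p$,
take $\delta$ within a factor $2$ below
$\min\{1/(5n),(\varepsilon/n^{C_p})^{2/(3-p)}\}$. The event \eqref{eq:event} has
probability at least $3/4$. On it, Theorem~\ref{thm:alg} gives the accuracy, and
Lemma~\ref{lem:known}(i),(ii) gives a polynomial time bound. We abort any run that
exceeds this bound.
\end{proof}

\begin{theorem}\label{thm:lower}
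An efficient algorithm with exponent less than $4/(3-p)$ for $R_p$ exists if and only if
$\easy$. This remains true for the subclass in which $M(\xi)=M$ is given, $q(\xi)$ is
Gaussian with covariance $I/n$, and \eqref{eq:minty} is strict for $x\ne x^*$.
\end{theorem}

In that subclass $x^*$ is the only solution. So the stronger Minty assumption of
\cite{DL,LHH}, that every solution satisfies \eqref{eq:minty}, also holds. We prove the
theorem after a construction and two lemmas.

The idea is as follows. We encode the complementarity conditions of a bimatrix game at a
small scale $\rho$. To each complementary pair we attach another copy of the game, which
must be played whenever both members of the pair are positive. Every point with residual
well below $\rho^{3-p}$ then reveals an equilibrium. The operator is within
$\mathcal O(\rho^2)$ of one satisfying \eqref{eq:minty}, and far fewer than $\rho^{-4}$
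samples cannot detect the difference.

\paragraph{Parameters.}
Let $A,B\in[0,1]^{k\times k}$, $k\ge2$, be the cost matrices of a game. The players
choose probability vectors $a$ and $b$ to minimize $a^TAb$ and $a^TBb$, respectively.
Fix a rational $\sigma\in(0,p-1]$ and put
\[
\rho=k^{-L},\qquad\varepsilon=\rho^{1+\theta+\sigma},\qquad
\beta=\rho^\theta/4,\qquad\eta=1/(4k^2).
\]
Here $L$ is a large constant, chosen last, for which these numbers are rational. Note
that $\rho^2\le\varepsilon$.

We write $U\lesssim U'$ if $U\le k^CU'$. We write $o(U')$ for a quantity whose absolute
value is $\lesssim\rho^{c}U'$. The constants $C$ and $c>0$ never depend on $L$ or on the
game. Thus a large $L$ makes each of the finitely many $o(1)$ bounds below smaller than
any prescribed power of $1/k$.

\paragraph{Constraints.}
Let $\mathcal U$ be the polytope of pairs $(u,v)\in[0,1]^{2k}\times[0,1]^{2k}$ such that
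$u=(a,b)$ consists of two probability vectors, and $v-(Ab,B^Ta)$ is constant on each of
its two halves. Let $u^*$ be a Nash equilibrium, and let $v^*$ list the excess cost of
each pure strategy over the best response. Then $(u^*,v^*)\in\mathcal U$ and
$u_j^*v_j^*=0$ for all $j$.

The main variable is $y=(Y,Z)$, where $Y,Z\in[0,1]^{k\times2k}$ have columns $Y_j,Z_j$.
From now on $u_j=\one^TY_j$ and $v_j=\one^TZ_j$. Consider the constraints
\begin{equation}\label{eq:cons}
(u,v)\in\rho\,\mathcal U,\qquad Y_{ij}\ge\eta u_j,\qquad Z_{ij}\ge\eta v_j.
\end{equation}
The last two are trembles in the sense of Selten \cite{S}. They keep the active
variables away from the boundary, where $R_p$ is insensitive.

Write \eqref{eq:cons} as affine inequalities $\ell_t(y)\ge0$, $1\le t\le T$, using the
defining relations of $\mathcal U$ and splitting each equation into two inequalities.
Multiply all of them by a common factor $\chi=k^{-C}$, so that $|\ell_t|\le1/8$ on the
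cube. The point $y^*$ given by $Y_j^*=\rho u_j^*\one/k$ and $Z_j^*=\rho v_j^*\one/k$
satisfies $0\le\ell_t(y^*)\lesssim\rho$.

\paragraph{The operator.}
We add variables $w\in[-\frac12,\frac12]^{2k}$ and $\nu,z\in[-\frac12,\frac12]^T$. For
each coordinate $\zeta$ of $(\nu,z)$ we also add
$\lambda_\zeta^-,\lambda_\zeta^+\in[0,1]$. The $\nu_t$ are multipliers, the $z_t$ are
magnified slacks, and the $\lambda$'s keep both in the interior. After a translation,
$x=(y,w,\nu,z,\lambda)$ ranges over $[0,1]^n$ with $n\lesssim1$. Put
\begin{gather*}
H_{Y_j}=AZ_j+(u_j-2\rho w_j)\one,\qquad H_{Z_j}=B^TY_j+(v_j+2\rho w_j)\one,\\
\Phi_{\nu_t}=\ell_t(y)-\beta z_t,\qquad\Phi_{z_t}=\beta\nu_t,\qquad
l_{\nu_t}=-\tfrac14,\qquad l_{z_t}=0.
\end{gather*}
Then $|\Phi_\zeta|\le1/4$. Define the affine operator $G$ by
\begin{gather*}
G_y=H-\sum_t\nu_t\nabla\ell_t,\qquad G_w=0,\\
G_\zeta=\Phi_\zeta-\lambda_\zeta^-+\lambda_\zeta^+,\qquad
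G_{\lambda_\zeta^-}=\zeta-l_\zeta,\qquad G_{\lambda_\zeta^+}=\tfrac14-\zeta.
\end{gather*}
It can be computed from the game in polynomial time. Let $x^*$ have the components
\[
y^*,\qquad w^*=(u^*-v^*)/2,\qquad\nu^*=0,\qquad z_t^*=\ell_t(y^*)/\beta,\qquad
\lambda^*=0.
\]
Since $\rho=o(\beta)$, we have $z_t^*\in[0,1/4]$. Finally, set
\begin{equation}\label{eq:hard}
F(x)=\chi_0\big(G(x)+5\rho^2(x-x^*)\big),
\end{equation}
where $\chi_0=k^{-C}$ is small enough that $\|M\|\le1$ and $\|q\|\le1$.

\begin{lemma}\label{lem:hardminty}
For all $x\in X$,
\begin{equation}\label{eq:H}
H^T(y-y^*)\ge\tfrac12\|u-\rho u^*\|^2+\tfrac12\|v-\rho v^*\|^2-4\rho^2\|w-w^*\|^2,
\end{equation}
and $F(x)^T(x-x^*)\ge\chi_0\rho^2\|x-x^*\|^2$.
\end{lemma}

\begin{proof}
Fix $j$, and write $\Delta u=u_j-\rho u_j^*$, $\Delta v=v_j-\rho v_j^*$ and
$\Delta w=w_j-w_j^*$. The entries of $A$ and $B$ lie in $[0,1]$, so
\[
(Y_j-Y_j^*)^TAZ_j+(Z_j-Z_j^*)^TB^TY_j\ge-\rho u_j^*v_j-\rho v_j^*u_j.
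\]
From $2w_j^*=u_j^*-v_j^*$ and $u_j^*v_j^*=0$ we get
\begin{align*}
(u_j-2\rho w_j)\Delta u&=(\Delta u)^2+\rho v_j^*u_j-2\rho\,\Delta w\,\Delta u,\\
(v_j+2\rho w_j)\Delta v&=(\Delta v)^2+\rho u_j^*v_j+2\rho\,\Delta w\,\Delta v.
\end{align*}
Add the three relations, apply Young's inequality and sum over $j$. This gives
\eqref{eq:H}.

The operator $G^0:=G-(H,0)$ has a skew-symmetric matrix, so
$G^0(x)^T(x-x^*)=G^0(x^*)^T(x-x^*)$. The vector $G^0(x^*)$ is nonnegative in the
$\lambda$-coordinates and zero elsewhere. As $\lambda^*=0$, this product is nonnegative.
The second claim now follows from \eqref{eq:hard} and \eqref{eq:H}.
\end{proof}

\begin{lemma}\label{lem:decode}
Let $L$ be large enough. From the game and any rational $x\in X$ with
$R_p(x)\le\varepsilon$, one can compute in polynomial time mixed strategies with both
regrets at most $1/k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:prox}(i),(ii) and $\rho^2\le\varepsilon$, there are numbers
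$\varepsilon_1=k^C\varepsilon$ and $\varepsilon_2=k^C\varepsilon^{1-\theta}$ such that
each coordinate of $G=G(x)$ satisfies the following.
\begin{itemize}
\item[(a)] If $G_i>\varepsilon_2$, then $x_i$ is within $\varepsilon$ of its lower bound.
If $G_i<-\varepsilon_2$, it is within $\varepsilon$ of its upper bound.
\item[(b)] If $d_i(x)\ge2\varepsilon$, then $|G_i|\le\varepsilon_1d_i(x)^{-\theta}$.
\end{itemize}
Put $\tau=6\varepsilon_1/\beta+6\varepsilon_1+\beta\varepsilon_2$. We have
$\varepsilon_1/\beta\lesssim\rho^{1+\sigma}$ and
$\beta\varepsilon_2\lesssim\rho^{1+(\theta+\sigma)(1-\theta)}$. Hence $\tau=o(\rho)$.
Also $\varepsilon_2=o(1)$.

\emph{Step 1: the multipliers.} Let $\zeta$ be a coordinate of $(\nu,z)$, and suppose
that $\zeta<l_\zeta-\varepsilon_2$. Then (a) gives $\lambda_\zeta^-\ge1-\varepsilon$ and
$\lambda_\zeta^+\le\varepsilon$. So $G_\zeta<-1/2$, and (a) puts $\zeta$ near its upper
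bound, a contradiction. The case $\zeta>\frac14+\varepsilon_2$ is excluded in the same
way. Thus $l_\zeta-\varepsilon_2\le\zeta\le\frac14+\varepsilon_2$, and (b) gives
$|G_\zeta|\le5\varepsilon_1$. Applying (a) to $\lambda_\zeta^\pm$ once more,
\begin{equation}\label{eq:guard}
\Phi_\zeta>6\varepsilon_1\ \Rightarrow\ \zeta\le l_\zeta+\varepsilon_2,\qquad
\Phi_\zeta<-6\varepsilon_1\ \Rightarrow\ \zeta\ge\tfrac14-\varepsilon_2.
\end{equation}
We claim that
\begin{equation}\label{eq:diode}
\nu_t>\tau\ \Rightarrow\ \ell_t(y)\le\tau,\qquad
\nu_t<-\tau\ \Rightarrow\ \ell_t(y)\ge\beta/5,\qquad
\ell_t(y)<-\tau\ \Rightarrow\ \nu_t\ge1/5.
\end{equation}
Indeed, if $\nu_t>\tau$, then \eqref{eq:guard} gives $z_t\le\varepsilon_2$ and
$\Phi_{\nu_t}\le6\varepsilon_1$. If $\nu_t<-\tau$, it gives
$z_t\ge\frac14-\varepsilon_2$ and $\Phi_{\nu_t}\ge-6\varepsilon_1$. If
$\ell_t(y)<-\tau$, then $z_t\ge-\varepsilon_2$ implies $\Phi_{\nu_t}<-6\varepsilon_1$,
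and \eqref{eq:guard} applies to $\nu_t$.

\emph{Step 2: feasibility.} Recall that $0\le\ell_t(y^*)\le\beta/5$. By
\eqref{eq:diode}, the product $\nu_t(\ell_t(y)-\ell_t(y^*))$ is at most
$-\ell_t(y)_-/5$ when $\ell_t(y)<-\tau$, and at most $\tau/2$ otherwise. In both cases it
is at most $\tau-\ell_t(y)_-/5$. Together with \eqref{eq:H}, this gives
\begin{equation}\label{eq:energy}
\tfrac12\|u-\rho u^*\|^2+\tfrac12\|v-\rho v^*\|^2+\tfrac15\sum_t\ell_t(y)_-
\le G_y^T(y-y^*)+o(\rho).
\end{equation}
By (a) and $|G_i|\lesssim1$, each term $G_i(y_i-y_i^*)$ on the right is at most $o(1)$.
So $u$ and $v$ are $o(1)$, and all $y_i\le1/2$.

Now (a) gives $G_i\ge-\varepsilon_2$ for every coordinate of $y$. Moreover
$G_iy_i\lesssim\varepsilon$, by (b) if $y_i\ge2\varepsilon$ and trivially otherwise.
Therefore $G_i(y_i-y_i^*)\lesssim\varepsilon+\varepsilon_2\rho=o(\rho)$. Returning to
\eqref{eq:energy}, we find that \eqref{eq:cons} holds up to errors $o(\rho)$. In
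particular, $u_j,v_j\le2\rho$ and $\ell_t(y)\lesssim\rho=o(\beta)$. By
\eqref{eq:diode}, $\nu_t\ge-\tau$ for all $t$.

\emph{Step 3: an equilibrium.} Suppose first that $\min\{u_j,v_j\}\le\eta\rho$ for all
$j$. Normalize the two halves of $u/\rho$ to probability vectors $a,b$; this changes
them by $o(1)$. On each half, $(Ab,B^Ta)$ equals a constant plus $v/\rho+o(1)$, and
$v\ge0$. Since $u_jv_j/\rho^2\le2\eta$, each regret is at most $2k\eta+o(1)\le1/k$.

Otherwise $u_j,v_j>\eta\rho$ for some $j$. By Step~2, all entries of $Y_j$ and $Z_j$ are
at least $\eta^2\rho/2\ge2\varepsilon$. By (b), the corresponding coordinates of $G$ have
absolute value $\lesssim\varepsilon\rho^{-\theta}=o(\rho)$. Let $t(i)$ be the index of
the constraint $Y_{ij}\ge\eta u_j$. Apart from the term $\chi Y_{ij}$ in $\ell_{t(i)}$,
the constraints involve $Y_j$ only through its sum. Hence there is a number $\alpha$,
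independent of $i$, such that
\[
(AZ_j)_i=\alpha+\chi\nu_{t(i)}+o(\rho),\quad i=1,\dots,k.
\]
So $(AZ_j)_i\ge\alpha-o(\rho)$ for every $i$. If $Y_{ij}\ge2\eta u_j$, then
$\ell_{t(i)}(y)\ge\chi\eta^2\rho>\tau$. In that case $\nu_{t(i)}\le\tau$ by
\eqref{eq:diode}, and $(AZ_j)_i\le\alpha+o(\rho)$.

Take $a=Y_j/u_j$ and $b=Z_j/v_j$. Every row with $a_i\ge2\eta$ is an $o(1)$-best
response to $b$, and the other rows have total probability at most $2k\eta$. The first
player's regret is thus at most $2k\eta+o(1)\le1/k$. The same argument applies to the
second player. It suffices to test the at most $2k+1$ candidate pairs described above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\easy$, then SAA is efficient by Lemma~\ref{lem:known}(iii). Its exponent is
$2<4/(3-p)$.

Conversely, suppose that an efficient algorithm has exponent $4/(3-p)-\gamma$ on the
stated subclass. We may take $\gamma\in(0,1]$ rational. Given a game, use the
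construction with $\sigma=\min\{\gamma/8,p-1\}$. By Lemma~\ref{lem:hardminty}, the
operator \eqref{eq:hard} with Gaussian noise belongs to the subclass. Since
$1+\theta=3-p$, the number of samples used for accuracy $\varepsilon$ is at most
\[
N\lesssim\rho^{-(1+\theta+\sigma)(4/(1+\theta)-\gamma)}
\le\rho^{-4-4\sigma+\gamma}\le\rho^{-4+\gamma/2}.
\]

We cannot compute $q$, because it depends on $x^*$. We can compute $M$ and
$q^0:=q+5\chi_0\rho^2x^*$, where $x^*$ is written in the coordinates of $[0,1]^n$. Run
the algorithm on Gaussian samples with mean $q^0$ instead of $q$. By Pinsker's
inequality, the total variation distance between the two laws of $N$ samples is at most
\[
\tfrac12\sqrt{nN}\,\|q-q^0\|\lesssim\rho^{\gamma/4}=o(1).
\]
The required digits of the samples can be generated in polynomial time with negligible
further error. So, with probability at least $1/2$, the output satisfies
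$R_p\le\varepsilon$ for the operator \eqref{eq:hard}. Lemma~\ref{lem:decode} then yields
strategies with regrets at most $1/k$. The running time is polynomial, because $n$ and
$1/\varepsilon$ are polynomial in $k$. Regrets can be checked, so repetition amplifies
the success probability. By Lemma~\ref{lem:known}(iv), $\easy$.
\end{proof}

\begin{remark}\label{rem:TN}
(i) No bound on oracle calls alone can give Theorem~\ref{thm:lower}. A sampled affine map
is determined by $n+1$ evaluations, so SAA needs only
$\mathrm{poly}(n)\,\varepsilon^{-2}$ calls.

(ii) Our hard instances satisfy the assumptions of \cite{TN}, and the residual used there
dominates $R_2$. If the bound $\mathcal O(\varepsilon^{-10/3})$ stated in that paper for
the expectation setting held with a constant polynomial in the problem parameters, then
Theorem~\ref{thm:lower} with $p=2$ would give $\easy$. We have not traced the source of
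this conflict. We note only that, under additive noise, a control variate leaves the
error of its reference batch unchanged.
\end{remark}

\section{Application to stochastic Nash games}\label{sec:game}

Let firm $i$ produce a quantity $x_i\in[0,1]$ of its own good at unit cost $c_i(\xi)$,
and sell it at the price $a_i(\xi)-\sum_jb_{ij}x_j$, where $b_{ii}>0$. The goods may be
substitutes or complements. The Nash equilibria of the expected game are the solutions
of \eqref{eq:svi} with
\[
M_{ij}=b_{ij}\ \ (i\ne j),\qquad M_{ii}=2b_{ii},\qquad q(\xi)=c(\xi)-a(\xi).
\]

\begin{cor}
Consider such games under Assumption~\ref{ass}.
\begin{itemize}
\item[(i)] From $\mathcal O(n^4/\varepsilon^2)$ observations one can efficiently compute,
with probability at least $2/3$, a profile at which the firms' best gains from unilateral
deviation sum to at most $\varepsilon$.
\item[(ii)] Unless $\easy$, the optimal exponent of efficient algorithms for $R_p$ on
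these games is $4/(3-p)$.
\end{itemize}
\end{cor}

\begin{proof}
Each expected profit is concave in the firm's own quantity, so the gains sum to at most
$g(x)$. Part (i) and the upper bound in (ii) follow from Theorem~\ref{thm:upper}. Every
matrix with positive diagonal comes from such a game. The diagonal entries of
\eqref{eq:hard} are at least $5\chi_0\rho^2$, so the proof of Theorem~\ref{thm:lower}
applies.
\end{proof}

The homogeneous-good game of \cite{LHH} has a known positive semidefinite matrix. There
SAA is efficient, and the exponent is $2$ for every $p$. The dependence on $p$ appears
when monotonicity is weakened to the Minty condition.

\section{Conclusion}\label{sec:con}

For affine SVIs on a box under the Minty condition, a polynomial-time algorithm attains
the statistically optimal rate $N^{-1/2}$ for the gap function. For the natural residual
of the kernel $t^p$, the best polynomial-time rate has order $N^{-(3-p)/4}$ unless
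$\easy$, although $N^{-1/2}$ is statistically possible. Our bounds determine the
exponent of the accuracy for each fixed $p$. They do not determine the dependence on the
dimension, and our constant $C_p$ grows like $1/(p-1)$. It remains open whether the
factor $n$ in $g(c)\le6n\delta$ can be removed, and whether a single-loop Bregman method
can attain the same exponents.

\end{document}
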